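# Kullback–Leibler upper confidence bounds: a short finite-time analysis by likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two regret bounds of Cappé, Garivier, Maillard, Munos and Stoltz [*Ann. Statist.* **41** (2013) 1516–1541] for the Kullback–Leibler index policies. The algorithms and their exploration functions are unchanged. For `kl-UCB` in a one-parameter exponential family, we obtain the nonasymptotic bound with smaller constants. The proof uses neither peeling nor a maximal inequality: the optimal arm is handled by integrating one change-of-measure inequality, and a suboptimal arm by a Chernoff bound on one random walk. The same scheme applies to empirical `KL-UCB` for all distributions on $[0,1]$, where it reduces the remainder from $(\log T)^{4/5}\log\log T$ to $(\log T)^{1/2}\log\log T$.

## 1. Introduction

This paper concerns the finite-time analysis of index policies for the stochastic multi-armed bandit. A player samples repeatedly from $K$ unknown distributions $\nu_1,\dots,\nu_K$ in a known model $\mathcal D$, and wishes to draw as rarely as possible from those whose mean is below the best mean $\mu^\star$. Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that, under any uniformly good policy, the number $N_a(T)$ of draws of such an arm in $T$ rounds satisfies

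$$
\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(\nu_a,\mu^\star)},
\qquad
\mathcal K_{\inf}(\nu,\mu)=\inf\{\mathrm{KL}(\nu,\nu'):\nu'\in\mathcal D,\ \mathrm E(\nu')>\mu\}. \tag{1}
$$

Following Garivier and Cappé (2011) and Maillard, Munos and Stoltz (2011), Cappé et al. (2013) proved finite-time bounds matching (1). Their Theorem 1 treats `kl-UCB` in exponential families, with an explicit remainder of order $\sqrt{\log T}$. It controls the optimal arm by peeling, that is, by cutting the possible sample sizes into geometric slices and applying a maximal inequality on each; see also Garivier (2013). It controls a suboptimal arm by splitting a series of deviation probabilities at a critical sample size and estimating the tail. Their Theorem 2 treats empirical `KL-UCB` for finitely supported rewards, and requires regularity and deviation estimates for $\mathcal K_{\inf}$.

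Shorter analyses have appeared since, notably in Lattimore and Szepesvári (2020, Chapter 10) and Honda (2019). They are written for the Bernoulli divergence and for other exploration functions. They also perturb both means by slack parameters, which leaves a remainder of order at least $(\log T)^{2/3}$, so they do not recover Theorem 1. For the empirical index, Garivier et al. (2022) and Agrawal, Juneja and Koolen (2021) removed the assumption of finite support. The latter keep the original exploration function and obtain a remainder of order $(\log T)^{4/5}(\log\log T)^{1/5}$.

We prove both theorems in full by working with likelihood ratios, which are products, in place of empirical divergences. For Theorem 1 there are two steps.

- *Optimal arm.* For each level $\gamma$, a single likelihood ratio exceeds $e^{\gamma N}$ whenever the empirical divergence after $N$ draws exceeds $\gamma$. One elementary integral over $\gamma$ then deals with the randomness of $N$.
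- *Suboptimal arm.* The divergence lies above its tangent at the true mean. Hence the index can be large only while a fixed log-likelihood ratio walk is below the exploration level. The same Chernoff parameter serves for every sample size, so the resulting series is geometric.

Several ingredients are borrowed. The decomposition of $N_a(T)$ is that of Cappé et al. (2013). Averaging likelihood ratios is the method of mixtures of Robbins (1970), developed for exponential families by Kaufmann and Koolen (2021). Our simplification is to put the weight on the divergence level, so that the integral no longer depends on the family. Log-likelihood ratio walks go back to Wald (1945). In the bounded case, the duality lemma, which we reprove, is due to Honda and Takemura (2010). Fixing or discretizing the dual variable appears in Honda and Takemura (2015) and Garivier et al. (2022), and the associated supermartingales in Agrawal, Juneja and Koolen (2021). What we add there is a pointwise comparison showing that a grid independent of the sample size is enough.

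**Outline.** Section 2 fixes the notation. Section 3 reduces the analysis to two facts. Sections 4 and 5 state the results for exponential families and for bounded rewards, and Section 6 treats `kl-UCB` with bounded rewards. Appendices A and B contain the proofs of the two theorems.

## 2. Setup and notation

There are $K\ge2$ arms. Arm $a$ has distribution $\nu_a$ and mean $\mu_a=\mathrm E(\nu_a)$, and its $n$th draw returns $X_{a,n}\sim\nu_a$. All these variables are independent. The arm $A_t$ played at round $t$ depends only on past observations and possibly on independent randomization. We write $N_a(t)$ for the number of draws of $a$ up to round $t$, and $\widehat\nu_a(t)$ and $\widehat\mu_a(t)$ for their empirical distribution and mean.

Fix an optimal arm $a^\star$, with distribution $\nu^\star$ and mean $\mu^\star$. The expected regret equals $\sum_a(\mu^\star-\mu_a)\mathbb E[N_a(T)]$, so it is enough to bound $\mathbb E[N_a(T)]$ for a suboptimal arm $a$. Such an arm is fixed from now on, and we set $\kappa=\mathcal K_{\inf}(\nu_a,\mu^\star)$.

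We use one property of adaptive sampling. If $h\ge0$ and $\int h\,d\nu^\star\le1$, then

$$
\mathbb E\Bigg[\prod_{k=1}^{N_{a^\star}(t)}h(X_{a^\star,k})\Bigg]\le1 . \tag{2}
$$

Indeed, given the past and the arm chosen, each round either leaves the product unchanged or multiplies it by a factor of mean at most one.

## 3. The `KL-UCB` algorithm

The algorithm draws every arm once. For $t\ge K$, it then chooses an arm $A_{t+1}$ with the largest index, breaking ties in any way. The index $U_a(t)$ is the largest mean lying within divergence $f(t)/N_a(t)$ of the observations of arm $a$, where $f$ is positive and nondecreasing. Its two versions are defined in (6) and (9).

### 3.1. General analysis of performance

**Lemma 1.** *Let $\mu^\dagger\in\mathbb R$ and $s,m>0$. Let $\ell$ be a function, finite $\nu_a$-almost surely, and put $L_n=\sum_{k\le n}\ell(X_{a,k})$. Assume that*

1. *for all $t\ge K$, $U_a(t)\ge\mu^\dagger$ implies $L_{N_a(t)}\le f(t)$;*
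2. *$\int e^{-s\ell}\,d\nu_a\le e^{-sm}$.*

*Then*

$$
\mathbb E[N_a(T)]\le1+\sum_{t=K}^{T-1}\mathbb P\{U_{a^\star}(t)<\mu^\dagger\}+\frac{f(T)+1/s}{m}. \tag{3}
$$

*Proof.* If $A_{t+1}=a$ with $K\le t<T$, then $U_{a^\star}(t)<\mu^\dagger$ or $U_a(t)\ge\mu^\dagger$. In the second case $L_{N_a(t)}\le f(T)$. Different rounds at which $a$ is drawn have different values of $N_a(t)$. Therefore

$$
N_a(T)\le1+\sum_{t=K}^{T-1}\mathbb I\{U_{a^\star}(t)<\mu^\dagger\}+\sum_{n\ge1}\mathbb I\{L_n\le f(T)\}. \tag{4}
$$

For $x\ge0$, Markov's inequality gives $\mathbb P\{L_n\le x\}\le e^{s(x-nm)}$. Hence

$$
\sum_{n\ge1}\mathbb P\{L_n\le x\}\le\int_0^\infty\min\{1,e^{s(x-um)}\}\,du=\frac{x+1/s}{m}. \tag{5}
$$

Take expectations in (4). ∎

Two facts remain to be established in each model: that the sum in (3) is small, and that some function $\ell$ satisfies both conditions with $m$ close to $\kappa$.

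## 4. Rewards in a canonical one-dimensional exponential family

Let $\mathcal D=\{\nu_\theta:\theta\in\Theta\}$, where $d\nu_\theta/d\rho(x)=\exp(\theta x-b(\theta))$ and the natural parameter space $\Theta$ is an open interval. We use the standard properties of such families (Brown, 1986). The distribution $\nu_\theta$ has mean $\dot b(\theta)$ and variance $\ddot b(\theta)>0$. The means form an open interval $I$, whose closure $\overline I$ contains the observations almost surely.

For $x\in I$, let $\theta_x$ be the parameter with mean $x$. For $x,y\in I$, set

$$
d(x,y)=\mathrm{KL}(\nu_{\theta_x},\nu_{\theta_y})=(\theta_x-\theta_y)x-b(\theta_x)+b(\theta_y).
$$

This divergence is extended to the endpoints of $I$ by taking limits, with $d(x,x)=0$. In this model $\kappa=d(\mu_a,\mu^\star)$.

### 4.1. The `kl-UCB` algorithm

The index is

$$
U_a(t)=\sup\{\mu\in\overline I:\ N_a(t)\,d(\widehat\mu_a(t),\mu)\le f(t)\}. \tag{6}
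$$

### 4.2. Regret analysis

Let $d'$ denote the derivative of $d$ in its first argument, and put

$$
\sigma_{a,\star}^2=\max\{\operatorname{Var}(\nu_\theta):\mu_a\le\mathrm E(\nu_\theta)\le\mu^\star\},
\qquad
V=\sigma_{a,\star}^2\,d'(\mu_a,\mu^\star)^2 .
$$

**Theorem 1.** *Let all arms belong to $\mathcal D$. Take $f(t)=\log t+3\log\log t$ for $t\ge3$, and $f(1)=f(2)=f(3)$. Then, for every suboptimal arm $a$ and every $T\ge3$, `kl-UCB` satisfies*

$$
\mathbb E[N_a(T)]\le\frac{f(T)}{\kappa}+\sqrt{\frac{2Vf(T)}{\kappa^3}}+\frac{2V}{\kappa^2}+6\log\log T+3. \tag{7}
$$

In the present notation, the bound in Theorem 1 of Cappé et al. (2013) is

$$
\frac{f(T)}{\kappa}+2\sqrt{\frac{2\pi Vf(T)}{\kappa^3}}+\frac{8V}{\kappa^2}+4e\log\log T+6,
$$

so (7) implies it term by term. The proof is in Appendix A. The following inequality takes the place of the peeling lemma.

**Proposition 1.** *For any positive $f$ and all $t\ge K$, the index (6) satisfies*

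$$
\mathbb P\{U_{a^\star}(t)<\mu^\star\}\le(1+\log t)\,\frac{f(t)}{e^{f(t)}-1}.
$$

The reduction to a random walk also shows that the square-root term can be removed. If one is willing to quote Lorden's overshoot inequality, Section A.3 gives, under the assumptions of Theorem 1,

$$
\mathbb E[N_a(T)]\le\frac{f(T)}{\kappa}+\frac{3V}{\kappa^2}+6\log\log T+3. \tag{8}
$$

This refinement is not used in the proof of (7).

## 5. Bounded and finitely supported rewards

Now let $\mathcal D$ be either the set of finitely supported distributions on $[0,1]$ or the set of all distributions on $[0,1]$. The proof is the same for both. Empirical `KL-UCB` uses the index

$$
U_a(t)=\sup\big\{\mathrm E(\nu'):\ \operatorname{Supp}(\nu')\subseteq\operatorname{Supp}(\widehat\nu_a(t))\cup\{1\},\ \ N_a(t)\,\mathrm{KL}(\widehat\nu_a(t),\nu')\le f(t)\big\}. \tag{9}
$$

Assume $\mu^\star<1$ and put $r=\mu^\star/(1-\mu^\star)$. Since $a$ is suboptimal, $r>0$, and $\kappa>0$ by Pinsker's inequality.

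**Theorem 2.** *Take $f(t)=\log t+\log\log t$ for $t\ge2$. For every suboptimal arm $a$, every $T\ge3$ and every $0<\varepsilon<\kappa/(2r)$, empirical `KL-UCB` satisfies*

$$
\mathbb E[N_a(T)]\le\frac{f(T)+1/\varepsilon}{\kappa-2r\varepsilon}+\Big(2+\frac{\log(1/\varepsilon)}{\varepsilon}\Big)(1+\log\log T)+1. \tag{10}
$$

*In particular, with $R=8r/\kappa$ and $C=3R/\kappa+2R\log R$,*

$$
\mathbb E[N_a(T)]\le\frac{\log T}{\kappa}+C\sqrt{\log T}\,(1+\log\log T). \tag{11}
$$

Theorem 2 of Cappé et al. (2013) asserts, for finitely supported arms with positive means, that there is a constant $M=M(\nu_a,\mu^\star)>0$ such that, for all $T\ge3$ and with $L=\log T$,

$$
\mathbb E[N_a(T)]\le\frac{f(T)}{\kappa}+\frac{36\,L^{4/5}\log L}{(\mu^\star)^4}+\Big(\frac{72}{(\mu^\star)^4}+\frac{2r}{\kappa^2}\Big)L^{4/5}+\frac{M}{2r^2}L^{2/5}+\frac{2r}{\kappa^2}+4 .
$$

This follows from (11), with our own value of $M$. It suffices to take any $M>0$ for which $M/(2r^2)$ is at least the finite number $\sup_{L\ge1}\{C\sqrt L(1+\log L)-72L^{4/5}\}$.

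Theorem 2 is proved in Appendix B. The counterpart of Proposition 1 is the following bound, whose prefactor depends neither on $t$ nor on the distribution.

**Proposition 2.** *For any positive $f$, all $t\ge K$ and all $\varepsilon\in(0,1/2]$, the index (9) satisfies*

$$
\mathbb P\{U_{a^\star}(t)<(1-\varepsilon)\mu^\star\}\le\Big(2+\frac{\log(1/\varepsilon)}{\varepsilon}\Big)e^{-f(t)} .
$$

## 6. The `kl-UCB` algorithm for general bounded rewards

The proof of Theorem 1 needs only two things from the reward distributions: that they live on $\overline I$, and that their moment-generating functions are at most those of the members of $\mathcal D$ with the same means. By Hoeffding (1963), a distribution $\nu$ on $[0,1]$ with mean $\mu$ satisfies

$$
\int e^{\lambda x}\,d\nu(x)\le1-\mu+\mu e^\lambda\le e^{\lambda\mu+\lambda^2/8}\qquad(\lambda\in\mathbb R).
$$

We may therefore take for $\mathcal D$ the Bernoulli family or the Gaussian family with variance $1/4$. In both, $\sigma_{a,\star}^2\le1/4$. This yields Corollaries 1 and 2 of Cappé et al. (2013) with smaller constants.

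**Corollary 1.** *Let the rewards lie in $[0,1]$ and let $f$ be as in Theorem 1. Then (7) holds, with $\kappa$ replaced by $d(\mu_a,\mu^\star)$, in each of the following cases:*

- *$d$ is the Bernoulli divergence, $0<\mu_a<\mu^\star<1$, and $V=\frac14\log^2\frac{\mu^\star(1-\mu_a)}{\mu_a(1-\mu^\star)}$;*
- *$d(x,y)=2(x-y)^2$, which gives the `UCB` algorithm, and $V=4(\mu^\star-\mu_a)^2$.*

## 7. Conclusion

Both regret bounds follow from inequality (2) for the optimal arm and the geometric sum (5) for the suboptimal one. In exponential families, the true remainder is at most of order $\log\log T$. For empirical `KL-UCB`, the remainder in (11) is driven by the shift from $\mu^\star$ to $(1-\varepsilon)\mu^\star$, and we do not claim that its order is optimal.

## Appendix A. Proof of Theorem 1

Write $\theta^\star=\theta_{\mu^\star}$ and $D(x)=d(\min\{x,\mu^\star\},\mu^\star)$. The function $D$ is continuous and nonincreasing, and $D(\mu^\star)=0$. For $y\in I$ with $y<\mu^\star$, the log-likelihood ratio of $\nu_{\theta_y}$ to $\nu^\star$ is the decreasing affine function

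$$
\ell_y(x)=(\theta_y-\theta^\star)x-b(\theta_y)+b(\theta^\star).
$$

The formula for $d$ gives $\ell_y(x)=d(x,\mu^\star)-d(x,y)$ on $I$. Thus $\ell_y$ is the tangent to $d(\cdot,\mu^\star)$ at $y$. In particular $d'(y,\mu^\star)=\theta_y-\theta^\star$, and

$$
\ell_y(y)=D(y),\qquad \ell_y\le D\ \text{ on }\overline I. \tag{12}
$$

For $x>\mu^\star$, the last inequality holds because $\ell_y(x)\le\ell_y(\mu^\star)\le0$.

As a function of $\theta$, $d(x,\dot b(\theta))$ equals $b(\theta)-\theta x$ plus a constant, which may be infinite when $x$ is an endpoint. So $d(x,\cdot)$ is continuous on $I$ and nondecreasing to the right of $x$. Hence, for every arm $c$,

$$
U_c(t)\ge\mu^\star\iff N_c(t)\,D(\widehat\mu_c(t))\le f(t). \tag{13}
$$

### A.1. The optimal arm: proof of Proposition 1

Write $N=N_{a^\star}(t)$, $\widehat\mu=\widehat\mu_{a^\star}(t)$ and $f=f(t)$. For every $\gamma>0$,

$$
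\mathbb E\big[e^{\gamma N}\,\mathbb I\{D(\widehat\mu)>\gamma\}\big]\le1. \tag{14}
$$

This is trivial if $D$ never exceeds $\gamma$. Otherwise, choose $y\in I$ with $D(y)=\gamma$. Then $D(\widehat\mu)>\gamma$ forces $\widehat\mu<y$, and so $\ell_y(\widehat\mu)\ge\ell_y(y)=\gamma$. Since $\ell_y$ is affine, (2) with $h=e^{\ell_y}$ reads $\mathbb E[e^{N\ell_y(\widehat\mu)}]\le1$. This proves (14).

Now take $\gamma=fu$ and integrate (14) over $u\in(0,1]$ against the weight $\min\{t,1/u\}$, whose total mass is $1+\log t$. By (13), the event $B=\{U_{a^\star}(t)<\mu^\star\}$ equals $\{D(\widehat\mu)>f/N\}$. On $B$, for every $u\le1/N$, the indicator in (14) is one and the weight is at least $N$. By Tonelli's theorem,

$$
1+\log t\ \ge\ \mathbb E\bigg[\mathbb I_B\int_0^{1/N}Ne^{fuN}\,du\bigg]=\mathbb P(B)\,\frac{e^f-1}{f}.\qquad∎
$$

For $t\ge4$ and the function $f$ of Theorem 1, we have $1+\log t\le2\log t$, $f(t)\le(1+3/e)\log t\le\frac94\log t$, and $e^{f(t)}-1\ge\frac34t\log^3t$. The bound of Proposition 1 is then at most $6/(t\log t)$. Bounding the terms $t=2,3$ by one gives

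$$
\sum_{t=K}^{T-1}\mathbb P\{U_{a^\star}(t)<\mu^\star\}\le2+\int_3^T\frac{6\,dt}{t\log t}\le2+6\log\log T. \tag{15}
$$

### A.2. The suboptimal arm

Apply Lemma 1 with $\mu^\dagger=\mu^\star$ and $\ell=\ell_{\mu_a}$. Condition 1 follows from (12) and (13), since $L_{N_a(t)}=N_a(t)\,\ell(\widehat\mu_a(t))$.

For condition 2, write $\theta_a=\theta_{\mu_a}$ and, for $s\in[0,1]$,

$$
\psi(s)=\log\int e^{-s\ell}\,d\nu_a=b\big((1-s)\theta_a+s\theta^\star\big)-(1-s)b(\theta_a)-s\,b(\theta^\star).
$$

Then $\psi(0)=\psi(1)=0$, $\psi'(0)=-\kappa$, and $\psi''\le(\theta^\star-\theta_a)^2\sigma_{a,\star}^2=V$. Hence $\psi(s)\le-s(\kappa-sV/2)$, and $s=1$ shows that $2\kappa/V\le1$. For any $p\in(0,1)$, condition 2 therefore holds with $s=2\kappa p/V$ and $m=\kappa(1-p)$.

With $\alpha=f(T)/\kappa$ and $\beta=V/(2\kappa^2)$, the last term of (3) becomes

$$
\frac{\alpha+\beta/p}{1-p}=\frac{\alpha+\beta}{1-p}+\frac\beta p .
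$$

Its minimum over $p$ is

$$
\big(\sqrt{\alpha+\beta}+\sqrt\beta\big)^2\le\alpha+2\sqrt{\alpha\beta}+4\beta
=\frac{f(T)}\kappa+\sqrt{\frac{2Vf(T)}{\kappa^3}}+\frac{2V}{\kappa^2}. \tag{16}
$$

Substituting (15) and (16) into (3) proves Theorem 1. ∎

### A.3. A complement: proof of (8)

Lorden (1970, Theorem 1) states the following. Let a random walk have i.i.d. square-integrable increments $Z$ with $\mathbb EZ>0$. Then its expected overshoot at the first passage above any level $x\ge0$ is at most $\mathbb E[Z_+^2]/\mathbb EZ$.

The increments of $L_n$ have mean $\kappa$ and variance $\psi''(0)\le V$. Let $\tau=\min\{n\ge1:L_n>f(T)\}$. Wald's identity and Lorden's inequality give $\mathbb E[\tau-1]\le f(T)/\kappa+V/\kappa^2$.

After time $\tau$, the event $L_n\le f(T)$ requires $L_n-L_\tau\le0$. By the strong Markov property, the expected number of such $n>\tau$ is at most $\sum_{j\ge1}\mathbb P\{L_j\le0\}$. This sum is at most $2V/\kappa^2$, by (5) with $x=0$ and $p=1/2$. Inserting these two bounds and (15) into (4) gives (8). ∎

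## Appendix B. Proof of Theorem 2

For $\lambda\in[0,1]$ and $\mu\in(0,1)$, the role of the likelihood ratios is played by

$$
h_{\lambda,\mu}(x)=\frac{1-\lambda x}{1-\lambda\mu},\qquad x\in[0,1].
$$

These functions are nonnegative, and they integrate to one under any distribution with mean $\mu$.

**Lemma 2** (Honda and Takemura, 2010). *Let $\nu$ be a distribution on $[0,1]$ with $\mathrm E(\nu)<\mu<1$. There is $\lambda\in(0,1]$ such that $h=h_{\lambda,\mu}$ satisfies $\int h^{-1}d\nu\le1$, and such that the distribution*

$$
\nu'=h^{-1}\nu+\Big(1-\int h^{-1}d\nu\Big)\delta_1
$$

*has mean $\mu$ and satisfies $\mathrm{KL}(\nu,\nu')=\int\log h\,d\nu$.*

*Proof.* The function

$$
G(\lambda)=\int h_{\lambda,\mu}^{-1}\,d\nu=1+\lambda\int\frac{x-\mu}{1-\lambda x}\,d\nu(x)
$$

is continuous on $[0,1)$ and less than one for small $\lambda>0$. If $G(\lambda)=1$ for some $\lambda\in(0,1)$, take this $\lambda$. Otherwise take $\lambda=1$. Fatou's lemma then gives $G(1)\le1$, and in particular $\nu\{1\}=0$.

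In both cases the added mass at $1$ is zero unless $h(1)=0$, so $h\nu'=\nu$. This gives the value of the divergence, and also $\int h\,d\nu'=1$. Since $h$ is affine and nonconstant with $h(\mu)=1$, it follows that $\mathrm E(\nu')=\mu$. ∎

From now on, $\mu^\dagger=(1-\varepsilon)\mu^\star$.

### B.1. The optimal arm: proof of Proposition 2

Let $J=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$ and $\lambda_j=(1-\varepsilon)^j$, so that $\lambda_J\le\varepsilon$. Define

$$
g_0(x)=e^{2\varepsilon(\mu^\dagger-x)},\qquad g_j=h_{\lambda_j,\mu^\star}\quad(1\le j\le J).
$$

All of them satisfy $\int g_j\,d\nu^\star\le1$. For $g_0$, this is because $e^{-2\varepsilon x}\le1-2\varepsilon(1-\varepsilon)x$ on $[0,1]$, whence $\int e^{-2\varepsilon x}d\nu^\star\le1-2\varepsilon\mu^\dagger\le e^{-2\varepsilon\mu^\dagger}$.

Suppose that $U_{a^\star}(t)<\mu^\dagger$. Let $X_1,\dots,X_N$ be the observations of arm $a^\star$ up to round $t$. Their mean $\widehat\mu$ is at most the index, so Lemma 2 applies to $\widehat\nu_{a^\star}(t)$ and $\mu^\dagger$. The resulting $\nu'$ has mean $\mu^\dagger$, so it must violate the divergence constraint in (9). In other words, for some $\lambda\in(0,1]$,

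$$
\prod_{k=1}^Nh_{\lambda,\mu^\dagger}(X_k)>e^{f(t)} .
$$

We claim that this product is at most $\prod_kg_j(X_k)$ for some $j\in\{0,\dots,J\}$.

- If $\lambda_j\le\lambda\le\lambda_{j-1}$ for some $1\le j\le J$, then $1-\lambda x\le1-\lambda_jx$ and $\lambda\mu^\dagger\le\lambda_j\mu^\star$. Hence $h_{\lambda,\mu^\dagger}\le g_j$ pointwise.
- Otherwise $\lambda\le\varepsilon\le1/2$, and $h_{\lambda,\mu^\dagger}(x)=1+c(\mu^\dagger-x)$ with $c=\lambda/(1-\lambda\mu^\dagger)\le2\varepsilon$. Since $\widehat\mu<\mu^\dagger$, the product is at most $e^{cN(\mu^\dagger-\widehat\mu)}\le\prod_kg_0(X_k)$.

Thus one of $J+1$ fixed products exceeds $e^{f(t)}$. By (2) and Markov's inequality, this has probability at most $(J+1)e^{-f(t)}$. ∎

### B.2. The suboptimal arm

Apply Lemma 2 to $\nu_a$ and $\mu^\star$, obtaining $\lambda$, $h=h_{\lambda,\mu^\star}$ and $\nu'$. For $\eta\in(0,1)$, the mixture $(1-\eta)\nu'+\eta\delta_1$ belongs to $\mathcal D$ and has mean greater than $\mu^\star$. Its divergence from $\nu_a$ is at most $\mathrm{KL}(\nu_a,\nu')-\log(1-\eta)$. Letting $\eta\to0$ gives the first of the three inequalities

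$$
\int\log h\,d\nu_a\ge\kappa,\qquad\int h^{-1}d\nu_a\le1,\qquad h\le1+r. \tag{17}
$$

The second is part of Lemma 2, and the third follows from the definition of $h$. In particular $\kappa\le\log(1+r)\le r$, so the $\varepsilon$ of Theorem 2 is below $1/2$.

We apply Lemma 1 with $\ell=\log h_{\lambda,\mu^\dagger}$. For any $\nu''$ admissible in (9), Jensen's inequality gives

$$
\int\log(1-\lambda x)\,d\widehat\nu_a(t)\le\mathrm{KL}(\widehat\nu_a(t),\nu'')+\log\big(1-\lambda\,\mathrm E(\nu'')\big)\le\frac{f(t)}{N_a(t)}+\log\big(1-\lambda\,\mathrm E(\nu'')\big).
$$

Letting $\mathrm E(\nu'')$ tend to $U_a(t)\ge\mu^\dagger$ proves condition 1.

For condition 2, the exponential series shows that, for every real $z$,

$$
e^{-\varepsilon z}-1+\varepsilon z\le\varepsilon^2\big(e^{|z|}-1-|z|\big)\le\varepsilon^2\big(e^z+e^{-z}-2\big).
$$

Taking $z=\log h$ and using (17), we get $\int h^{-\varepsilon}d\nu_a\le1-\varepsilon\kappa+\varepsilon^2r$. Moreover,

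$$
\log h-\ell=\log\Big(1+\frac{\lambda\varepsilon\mu^\star}{1-\lambda\mu^\star}\Big)\le\varepsilon r .
$$

Hence $\int e^{-\varepsilon\ell}d\nu_a\le e^{-\varepsilon(\kappa-2r\varepsilon)}$, which is condition 2 with $s=\varepsilon$ and $m=\kappa-2r\varepsilon$. Finally,

$$
\sum_{t=K}^{T-1}e^{-f(t)}\le\frac1{2\log2}+\frac1{3\log3}+\int_3^T\frac{dt}{t\log t}\le1+\log\log T .
$$

Lemma 1 and Proposition 2 now give (10).

### B.3. Choice of $\varepsilon$

Let $L=\log T\ge1$ and $H=1+\log L\le2\sqrt L$, and note that $R\ge8$. Take $\varepsilon=H/(R\sqrt L)\le\kappa/(4r)$. Then

$$
\frac1{\kappa-2r\varepsilon}\le\frac1\kappa\Big(1+\frac H{2\sqrt L}\Big)\le\frac2\kappa,
\qquad
\log\frac1\varepsilon\le H\log R .
$$

The first term of (10) is therefore at most

$$
\frac L\kappa+\frac{H\sqrt L}{2\kappa}+\frac{2(\log L+R\sqrt L)}\kappa\le\frac L\kappa+\frac{3R}\kappa H\sqrt L .
$$

The remaining terms are at most $2H+R\log R\cdot H\sqrt L+1\le2R\log R\cdot H\sqrt L$. This proves (11). ∎
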